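# How large can the first molecular code be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tlusty's rate-distortion model, a molecular code emerges when the gain, which weighs quality against cost, crosses a threshold. We ask whether small codes must emerge first. For Bayesian decoding and distances of negative type, we prove that the largest possible ratio between the thresholds of codes with at most $l$ and at most $k$ symbols, $2\le l\le k$, is $\min(k/l,\ln k)$ up to universal constant factors. We construct noisy systems in which a fixed fraction of an arbitrarily large alphabet comes into use at a single first-order transition. As the largest misreading probability tends to zero, the ratio tends to one, uniformly in the size of the alphabet.

---

Accounts of the origin of the genetic code usually let it start with a few meanings and acquire the others later [1]. Tlusty gave this picture a physical form by treating a molecular code as a noisy channel whose fitness balances distortion against an information cost [2,3]. When accuracy becomes valuable enough, the non-coding state loses stability, and further transitions refine the emerging code. This raises a question that a stability analysis cannot answer. Must a small code be the first to repay its cost, or can a large code do so while every small code is still worse than no code at all?

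In this work we assign a threshold to each alphabet size and compare these thresholds, for distances of negative type. We first show that the advantage of a large alphabet obeys a universal bound. It is at most logarithmic in the number of symbols, however uneven the demand and however noisy the reader. We then construct systems that attain the bound for all alphabet sizes simultaneously. In these systems the first code uses a fixed fraction of all the symbols. Finally, we show that the advantage disappears as the reader becomes accurate. Complete proofs are given in the Supplement.

***The thresholds of small and large codes. –*** We use the model of Ref. [2], with $m$ meanings and $s$ symbols. A meaning $\alpha$ is demanded with probability $f_\alpha>0$ and is encoded as the symbol $i$ with probability $e_{\alpha i}$. This symbol is read as $j$ with probability $r_{ij}$. Symbols are therefore written with frequencies $u_i=\sum_\alpha f_\alpha e_{\alpha i}$ and read with frequencies $v_j=\sum_i u_ir_{ij}$. The decoder is Bayesian, $d_{j\omega}=f_\omega\sum_i e_{\omega i}r_{ij}/v_j$. The distortion, the cost and the fitness at gain $\kappa$ are

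$$D=\sum_{\alpha,i,j,\omega}f_\alpha e_{\alpha i}r_{ij}d_{j\omega}c_{\alpha\omega},\qquad I=\sum_{\alpha,i}f_\alpha e_{\alpha i}\ln\frac{e_{\alpha i}}{u_i},\qquad H=-D-\frac I\kappa .\tag{1}$$

We call the triple $(f,c,r)$ a *system*.

Throughout, the distance $c$ is of *negative type*. This means that $c_{\alpha\omega}=\frac12|x_\alpha-x_\omega|^2$ for some points $x_\alpha$ in a Euclidean space of any dimension [4]. The class contains the Hamming, Euclidean and squared Euclidean distances, and both examples of Ref. [2]. Center the points so that $\sum_\alpha f_\alpha x_\alpha=0$. Expanding the square gives $D=D_0-G$, where $D_0=\sum_\alpha f_\alpha|x_\alpha|^2$ is the distortion of every non-coding state $e_{\alpha i}=u_i$, and

$$G=\sum_j v_j|z_j|^2,\qquad z_j=\sum_\omega d_{j\omega}x_\omega ,\tag{2}$$

is the *benefit* of the code. We exclude the trivial systems in which every code has $G=0$.

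A code is *viable* if it is fitter than the non-coding states, that is, if $G>I/\kappa$. It *uses* the symbol $i$ if $u_i>0$. For $k\ge2$, a viable code that uses at most $k$ symbols exists exactly when $\kappa$ exceeds

$$\kappa_k=\inf\{\,I/G:\ G>0,\ \text{at most } k\text{ symbols are used}\,\}.\tag{3}$$

The code is free to choose its symbols, and they may be misread as unused ones. The thresholds satisfy $\kappa_2\ge\kappa_3\ge\dots\ge\kappa_s$, and the fittest state becomes a coding state at $\kappa_s$.

The linear instability of the non-coding state with usage $u$ occurs at $\kappa_c(u)=1/(2\lambda_R\lambda_C)$ [2,5]. Here $\lambda_C$ is the largest eigenvalue of the covariance of $x$, and $\lambda_R$ is the second eigenvalue of $\sqrt{u_iu_{i'}}\sum_j r_{ij}r_{i'j}/v_j$. We have $\kappa_c(u)\ge\kappa_2$ for every $u$ (Supplement A). The unstable mode may involve many symbols, but it never precedes the best two-symbol code. Any advantage of a large alphabet is therefore a nonlinear effect.

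***The head start of a large alphabet. –*** Earlier work suggests that two symbols should always suffice. In rate-distortion theory without a noisy reader, a new symbol appears by splitting an old one or by growing from zero frequency [6], and the first threshold is an optimization over a single posterior distribution [7]. The onset of the information bottleneck is likewise decided by one rare symbol against a background [8,9]. For a noisy channel whose source may be chosen freely, Ordentlich and Polyanskiy showed that two inputs suffice to reach the strong data processing constant [10].

A molecular code has both a noisy reader and a fixed demand. A rare symbol is swamped by misreadings, and the demand limits how frequent an informative symbol can be made. Neither reduction to two symbols then applies. Our main result determines the *head start* $\kappa_l/\kappa_k$ that can result.

*There is a universal constant $C$ such that every system with a distance of negative type satisfies*

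$$\frac{\kappa_l}{\kappa_k}\le C\,\min\Big(\frac kl,\ \ln k\Big),\qquad 2\le l\le k.\tag{4}$$

*Conversely, for every $k$ there is one such system in which*

$$\frac{\kappa_l}{\kappa_k}\ge \frac1C\,\min\Big(\frac kl,\ \ln k\Big)\qquad\text{for all } 2\le l\le k.\tag{5}$$

Equation (4) does not involve the number of meanings, the smallest demand or the entries of the reader. Since $m$ symbols always suffice to reach $\kappa_s$ (Supplement A), it places the coding transition within a factor $C\ln\min(m,s)$ of the two-symbol threshold. Equation (5) shows that intermediate alphabets need not help. A code with $k/\ln k$ symbols may lag as far behind the full code, up to a constant, as a code with two.

The bound $k/l$ follows by cutting a code into smaller codes (Supplement B). The logarithmic bound is harder (Supplement C and D). We group the symbols and show that each group draws its benefit from only $O(\ln k)$ scales of distance. We then show that the benefits of these scales add, up to a constant, although their contributions to $z_j$ may point in the same direction.

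***A code that emerges all at once. –*** To attain the bound, let both the meanings and the symbols be a set of $s=2^{5n}$ molecules, with uniform demand. Each molecule has $n$ traits, indexed by $t=n+1,\dots,2n$. The trait $\theta_t$ takes $2^t$ values. All traits are drawn independently and uniformly, and are then fixed.

At each reading, the reader selects one trait, with probability $\pi_t\propto2^{-t/2}$, and reports $t$ together with a value. With probability $\frac12$ this is the true value of the trait for the symbol being read. Otherwise it is uniformly random. There are fewer than $s$ possible reports, so we partition the symbols into one nonempty class per report and let the reader output a uniform member of the class. This makes $r$ an $s\times s$ matrix with positive entries. The distance is a weighted Hamming distance between lists of traits,

$$c_{\alpha\omega}=\sum_t\pi_t^{-1}\,\mathbf 1[\theta_t(\alpha)\ne\theta_t(\omega)].\tag{6}$$

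*With probability tending to one as $n\to\infty$, the one-to-one code $e_{\alpha i}=\delta_{\alpha i}$ has $G\ge I/C$, while every code that uses at most $l$ symbols has*

$$G\le C\,I\left[\frac1{\ln s}+\min\Big(\frac ls,\frac I{\ln s}\Big)\right].\tag{7}$$

Intuitively, the one-to-one code pays once for naming a molecule and collects a benefit from each of its $n$ traits. The traits of different molecules are unrelated, so a code that merges or omits most molecules loses this economy. The proof is in Supplement E.

Equations (4) and (7) determine all the thresholds of this system up to constant factors:

$$\kappa_l\asymp\min(s/l,\ \ln s),\qquad 2\le l\le s.\tag{8}$$

The coding transition thus occurs at a gain of order one. By Eq. (7), when $s$ is large and $\kappa_s<\kappa\le2\kappa_s$, every viable code uses at least a fixed fraction of the alphabet and has a cost of order $\ln s$. The cost of the fittest code therefore jumps from zero to a fixed fraction of its largest possible value. All non-coding states remain linearly stable until the gain is at least of order $\ln s$.

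***Effects of reading accuracy. –*** The reader in this construction is very noisy, and noise is necessary for the effect.

*If the distance is of negative type and $r_{ii}\ge1-\varepsilon$ for every symbol, with $0<\varepsilon\le\frac14$, then*

$$\frac{\kappa_2}{\kappa_s}\le1+\frac{C}{\ln(1/\varepsilon)}.\tag{9}$$

The constant is again universal (Supplement F). With an accurate reader, a two-symbol code is viable almost as soon as any code is, however many symbols are available. This supports the picture of a small first code for accurate readers. For sufficiently noisy readers, Eq. (8) shows that the picture does not follow from the balance of cost and quality alone.

These results concern fitness, and hence large populations with negligible mutation. They do not describe how a population reaches a distant optimum. The constants have not been optimized, and the system of Eq. (6) is an extremal example rather than a model of a particular molecular code. We do not know whether Eq. (4) holds for distances that are not of negative type.

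## Supplement

***A. Notation and codes of low rank. –*** We write $a\lesssim b$ for $a\le Cb$ with a universal $C$. Brackets $\langle\cdot\rangle$ denote the average over meanings with weights $f$, and $\|z\|^2=\sum_jv_j|z_j|^2$. Terms with $u_i=0$ or $v_j=0$ are omitted. For an array $b_{\alpha i}$, we write $b_i$ for the function $\alpha\mapsto b_{\alpha i}$. Relative entropy is denoted by $\mathrm{KL}$, and its binary version by $\mathrm{kl}$.

With $\Phi(t)=t\ln t-t+1$, the cost is $I=\sum_iu_i\langle\Phi(e_i/u_i)\rangle$. It satisfies $I\le\langle\mathrm{KL}(e_\alpha\|U)\rangle$ for every distribution $U$ on symbols. We use

$$\Phi(t)\le(t-1)^2,\qquad t\ln t\lesssim\Phi(t)\ \ (t\ge2),\qquad (t-1)^2\lesssim\frac{M}{\ln M}\Phi(t)\ \ (0\le t\le M,\ M\ge2).\tag{S1}$$

The last inequality follows from the second, because $\Phi(t)/(t-1)^2=\int_0^1\frac{(1-y)\,dy}{1+y(t-1)}$ is decreasing.

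Put $\phi_{ij}=r_{ij}/v_j-1$, and regard $\phi_i$ as a function of $j$. Then $\sum_iu_i\phi_i=0$, $u_i|\phi_{ij}|\le1$ and $\sum_iu_i|\phi_{ij}|\le2$. For an array $b$ define $z[b]=\sum_i\langle xb_i\rangle\phi_i$. Equation (2) becomes $G=\|z[e-u]\|^2$.

We first show that, for $q\ge2$,

$$G\le I/\kappa_q\qquad\text{whenever the matrix } e\text{ has rank at most } q.\tag{S2}$$

We use the reweighting argument of Ref. [10]. Fix the posteriors $p_{i\alpha}=f_\alpha e_{\alpha i}/u_i$ and their means $y_i=\sum_\alpha p_{i\alpha}x_\alpha$. Every point of the polytope $\{u'\ge0:\sum_iu'_ip_i=f\}$ defines an encoder with these posteriors. Its cost $\sum_iu_i'\mathrm{KL}(p_i\|f)$ is linear in $u'$. Its benefit $\sum_j|\sum_iu'_ir_{ij}y_i|^2/\sum_iu'_ir_{ij}$ is convex. Hence $G-I/\kappa_q$ is maximal at a vertex. The posteriors used at a vertex are linearly independent, so there are at most $q$ of them, and the maximum is nonpositive. This proves (S2). In particular, $\kappa_s=\kappa_{\min(m,s)}$.

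The eigenvalues have the variational forms

$$\lambda_C=\max_\varphi\frac{|\langle x\varphi\rangle|^2}{\langle\varphi^2\rangle},\qquad \lambda_R=\max_t\frac{\|\sum_iu_it_i\phi_i\|^2}{\sum_iu_it_i^2}.$$

If both are positive, the maximizers have mean zero. The encoder $u_i(1+\eta t_i\varphi_\alpha)$ then has rank at most two, and its ratio $G/I$ tends to $2\lambda_R\lambda_C$ as $\eta\to0$. Thus $\kappa_c(u)\ge\kappa_2$. Applying the variational form of $\lambda_R$ to each coordinate of $z[b]$, and then that of $\lambda_C$, also gives

$$\|z[b]\|^2\le\frac1{2\kappa_2}\sum_i\frac{\langle b_i^2\rangle}{u_i}.\tag{S3}$$

***B. The bound $k/l$. –*** Take a code that uses at most $k$ symbols. Divide them into at most $q=\lceil k/(l-1)\rceil$ sets $S$, each of size at most $l-1$. Let $b=e-u$ and $b_\alpha(S)=\sum_{i\in S}b_{\alpha i}$. Define

$$e^S_{\alpha i}=\tfrac12\big[u_i+b_{\alpha i}\mathbf 1_S(i)\big]+\tfrac12u_i\big[1-b_\alpha(S)\big].$$

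This is an encoder with usage $u$ and rank at most $l$. Its benefit is $\frac14\|z[b\mathbf 1_S]\|^2$. By convexity of $\Phi$ and (S1), its cost is at most

$$\tfrac12\sum_{i\in S}u_i\langle\Phi(e_i/u_i)\rangle+\tfrac12\langle b(S)^2\rangle .$$

Pinsker's inequality gives $\sum_Sb_\alpha(S)^2\le2\,\mathrm{KL}(e_\alpha\|u)$, so these costs sum to at most $\frac32I$. By (S2),

$$G\le q\sum_S\|z[b\mathbf 1_S]\|^2\le6qI/\kappa_l .$$

Therefore $\kappa_l/\kappa_k\le6\lceil k/(l-1)\rceil\lesssim k/l$.

***C. Summation over scales. –*** The logarithmic bound rests on the following lemma.

*Let $Q$ be a set of at most $K$ consecutive integers. For $q\in Q$, let $N_q>0$ be nondecreasing and let $\zeta_q$ be random variables with $0\le\zeta_q\le2^{q+1}$. Suppose that*

$$\mathbb E\sum_{q\in Q}\frac{\zeta_q^2}{N_p/N_q+2^{q-2p}\zeta_q}\le\beta\qquad\text{for every } p\in Q.\tag{S4}$$

*Then $\mathbb E(\sum_q\zeta_q)^2\lesssim K\beta$.*

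To prove this, divide $Q$ into consecutive blocks $E_b=\{a_b,\dots,a_b'\}$, $b=1,2,\dots$. A new block starts at the first $q$ with $N_q\ge2N_{a_b}$. For $q\in E_b$, define its random *depth* as the largest $\gamma\in\{1,\dots,b-1\}$ such that

$$\zeta_q\le2^{2a_{b-\gamma}-q-\gamma}.$$

The depth is zero if there is no such $\gamma$.

Fix $\gamma\ge0$, and let $Y_b$ be the sum of the $\zeta_q$ with $q\in E_b$ and depth $\gamma$. If $\gamma\ge1$, take $p=a_{b-\gamma}$ in (S4). The denominators of these terms are then at most $2\cdot2^{-\gamma}$. If $\gamma=0$, take $p=a_b'$, and they are at most $4$. In either case the Cauchy–Schwarz inequality gives

$$\mathbb EY_b^2\le4\cdot2^{-\gamma}\beta\,|E_b|.\tag{S5}$$

We have $Y_b=0$ for $b\le\gamma$, and we bound the single block $b=\gamma+1$ directly by (S5).

For $b\ge\gamma+2$, put $n_b=a'_b-a_{b-\gamma-1}+1\ge\gamma+2$. A term of depth $\gamma$ fails the test for $\gamma+1$, so it exceeds $2^{a_b'+3-3n_b}$. Also $Y_b<2^{a_b'+2}$. Hence either $Y_b=0$ or

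$$\log_2Y_b\in U_b=(a_b'+2-3n_b,\ a_b'+2].$$

Restrict $b$ to one residue class modulo $\gamma+2$. The right-hand thirds of the intervals $U_b$ are then disjoint, and $\sum_bn_b\le K$.

Vitali's covering lemma states that a finite family of intervals has a disjoint subfamily whose total length is at least one third of the length of the union. Here the union has length at least $\sum_bn_b$, so the subfamily carries at least one ninth of $\sum_bn_b$. Remove it and repeat. This partitions the residue class into families $\mathcal F_0,\mathcal F_1,\dots$, each with disjoint intervals, such that

$$\sum_{b\in\mathcal F_\nu}n_b\le(8/9)^\nu K.$$

Within one family, the nonzero $Y_b$ lie in distinct ranges $(2^{y-1},2^y]$ with $y$ an integer. Their sum is at most four times their maximum. By (S5) and $|E_b|\le n_b$,

$$\mathbb E\Big(\sum_{b\in\mathcal F_\nu}Y_b\Big)^2\le16\sum_{b\in\mathcal F_\nu}\mathbb EY_b^2\le64\cdot2^{-\gamma}(8/9)^\nu K\beta .$$

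Now apply the triangle inequality in $L^2$ over $\nu$, over the $\gamma+2$ residue classes and the single block $b=\gamma+1$, and over $\gamma$. The series $\sum_{\gamma,\nu}(\gamma+3)2^{-\gamma/2}(8/9)^{\nu/2}$ converges, which proves the lemma.

***D. The bound $\ln k$. –*** Rescale $x$ so that $\kappa_2=1$, and fix a code with $G>0$ that uses at most $k$ symbols. We must prove $G\lesssim I\ln k$.

Project $x$ onto the span of the vectors $\langle xe_i\rangle$. This preserves the benefit of our code and increases that of no other code. We may thus assume that $x$ has at most $k$ coordinates, while every encoder of rank at most two still has $G\le I$ and (S3) still holds.

*(i) Test codes.* Define

$$F_w(t)=\frac{t^2}{1+w|t|},\qquad\Delta_w(\phi)=\sum_jv_jF_w(\phi_j),\qquad J(w)=\max_i\Delta_w(\phi_i),\qquad L(t)=1+\ln(1+t).$$

The quantity $\Delta_w$ is a variant of Le Cam's divergence. The function $F_w(t)$ is convex in $t$ and nonincreasing in $w$, and $wF_w(t)$ is strictly increasing in $w$ for $t\ne0$.

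Let $P$ be a distribution on the used symbols, let $\phi^P=\sum_iP_i\phi_i$, and let $0\le h_\alpha\le1$. The encoder $(1-h_\alpha)u+h_\alpha P$ has rank at most two. Its benefit is

$$|\langle xh\rangle|^2\sum_j\frac{v_j(\phi^P_j)^2}{1+\langle h\rangle\phi_j^P}\ \ge\ |\langle xh\rangle|^2\,\Delta_{\langle h\rangle}(\phi^P).$$

Taking $h$ to be the indicator of a set $B$ of meanings gives

$$|\langle x\mathbf 1_B\rangle|^2\,\Delta_{f(B)}(\phi^P)\le f(B)\,\mathrm{KL}(P\|u).\tag{S6}$$

Next suppose that $\langle h\rangle\le w\le\frac12$. Use $\tilde h=w+(1-w)h$ in place of $h$, with $P$ concentrated on the symbol that attains $J(w)$. Since $\langle\tilde h\rangle\le2w$ and $\Delta_{2w}\ge\frac12\Delta_w$, the benefit is at least $\frac18J(w)|\langle xh\rangle|^2$. By data processing, the cost is at most

$$\langle\mathrm{kl}(\tilde h\|w)\rangle\le\langle(w+h)\ln(1+h/w)\rangle\le\langle hL(h/w)\rangle .$$

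This proves the first of the inequalities

$$J(w)|\langle xh\rangle|^2\le8\langle hL(h/w)\rangle,\qquad J(w)\langle|x|h\rangle^2\le32k^2\langle hL(h/w)\rangle.\tag{S7}$$

For the second, bound $|x|$ by the sum of the positive and negative parts of its coordinates. Then apply the first inequality to the restriction of $h$ to each of the at most $2k$ corresponding sets.

*(ii) Grouping the symbols.* By (S1) and (S3), the entries of $e-u$ with $e_{\alpha i}\le2u_i$ contribute a vector of squared norm $\lesssim I$ to $z[e-u]$. The remaining entries form the array

$$g_{\alpha i}=(e_{\alpha i}-u_i)\mathbf 1[e_{\alpha i}>2u_i].$$

Put $I_i=\langle g_iL(g_i/u_i)\rangle$, so that $\sum_iI_i\lesssim I$ by (S1). We need only consider symbols with $g_i\not\equiv0$, and these have $\langle g_i\rangle\le u_i<\frac12$. With $J_i=J(u_i)$, (S7) gives $|\langle xg_i\rangle|^2\le8I_i/J_i$.

If $|t|\le1/w$, then $|tt'|\le F_w(t)+2F_w(t')$ for all $t'$. Indeed, for $|t'|\le1/w$ use $|tt'|\le\frac12(t^2+t'^2)$, and otherwise use $|t'|/w\le2F_w(t')$. Since $|\phi_{ij}|\le1/u_i$, it follows that

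$$\sum_jv_j|\phi_{ij}\phi_{i'j}|\le3\min(J_i,J_{i'}).\tag{S8}$$

Group the symbols according to the integer $p$ for which $k^{2p}\le J_i<k^{2p+2}$. For symbols in distinct, non-adjacent groups, the inner product of $\langle xg_i\rangle\phi_i$ and $\langle xg_{i'}\rangle\phi_{i'}$ is at most $24\sqrt{I_iI_{i'}}/k$ in absolute value. These terms sum to at most $24\sum_iI_i$. Hence

$$\|z[g]\|^2\le3\sum_S\|z[g\mathbf 1_S]\|^2+24\sum_iI_i,$$

where $S$ runs over the groups. It suffices to prove $\|z[g\mathbf 1_S]\|^2\lesssim I_S\ln k$ for each group, where $I_S=\sum_{i\in S}I_i$.

*(iii) Two ranges of distance.* Fix a group $S$. Put $w=\max_{i\in S}u_i$ and $a=\sqrt{I_S/J(w)}$. For $i\in S$, (S7) and (S8) give

$$\langle|x|g_i\rangle\le6ka,\qquad\|\phi_i\|\le k\sqrt{3J(w)}.\tag{S9}$$

Call an array $0\le h\le g\mathbf 1_S$ *negligible* if $\langle|x|h_i\rangle\lesssim a/k^2$ for every $i$. By the triangle inequality, such an array has $\|z[h]\|\lesssim\sqrt{I_S}$. Put $T=k^8$, and note that $L(Tt)\le(1+\ln T)L(t)\le2k^2L(t)$.

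Consider first the entries with $g_{\alpha i}\le1/T$. Those with $|x_\alpha|\le a/(k^2w)$ are negligible, because $\langle g_i\rangle\le w$. Let $h$ consist of those with $|x_\alpha|>6kTa/w$. By (S9), $\langle h_i\rangle\le w/T$. We may therefore apply (S7) to $Th_i$, which gives

$$J(w)T^2\langle|x|h_i\rangle^2\le64k^4TI_S .$$

Thus $\langle|x|h_i\rangle\le8a/k^2$, and $h$ is negligible.

Consider next the entries with $g_{\alpha i}>1/T$. Put $\Lambda=L(1/w)$ and $R_0=a\Lambda/I_S$. On these entries $\Lambda\le2k^2L(g_{\alpha i}/w)$, so

$$\langle g_i\mathbf 1[g_i>1/T]\rangle\le2k^2I_S/\Lambda .$$

Those with $|x_\alpha|\le R_0/k^4$ are therefore negligible. If $h$ consists of those with $|x_\alpha|>k^4R_0$, then (S7) gives

$$J(w)\langle|x|h_i\rangle^2\le32k^2\Lambda\langle h_i\rangle\le\frac{32\Lambda}{k^2R_0}\langle|x|h_i\rangle .$$

Thus $\langle|x|h_i\rangle\le32a/k^2$, and $h$ is again negligible.

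Two arrays remain, one from each case. Each is supported on a range $R<|x_\alpha|\le k^{14}R$, for some $R>0$. Let $h$ be either of them.

*(iv) The benefit of one range.* Define probability vectors and their responses by

$$P_{\alpha i}=\Big(1-\sum_{i'}h_{\alpha i'}\Big)u_i+h_{\alpha i},\qquad\psi_{\alpha j}=\phi_j^{P_\alpha}=\sum_ih_{\alpha i}\phi_{ij}.$$

Then $z_j[h]=\langle x\psi_j\rangle$ and $\langle|\psi_j|\rangle\le2$. Moreover,

$$\langle\mathrm{KL}(P_\alpha\|u)\rangle\le\sum_i\langle(u_i+h_i)\ln(1+h_i/u_i)\rangle\le I_S .$$

We may assume that $\psi\not\equiv0$. Set

$$N(t)=\max_{\alpha:\,P_\alpha\ne u}\frac{\Delta_t(\psi_\alpha)}{\mathrm{KL}(P_\alpha\|u)} .$$

This function is positive, continuous and nonincreasing, and $tN(t)$ increases strictly from zero. Its definition and (S6) give

$$\sum_jv_j\langle F_t(\psi_j)\rangle\le N(t)I_S,\qquad|\langle x\mathbf 1_B\rangle|^2N(f(B))\le f(B).\tag{S10}$$

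Let $\xi_{\alpha j}$ be the component of $x_\alpha$ along $z_j[h]$, choosing any direction if this vector vanishes. Then $|z_j[h]|\le\langle|\xi_j\psi_j|\rangle$. The meanings with $|\xi_{\alpha j}|\le R/k^3$ contribute at most $k^{-3}\sum_i\langle|x|h_i\rangle|\phi_{ij}|$. By (S9), this function of $j$ has norm $\lesssim\sqrt{I_S}$.

The other meanings in the support of $h$ lie in the shells

$$B_{qj}=\{\alpha:2^{q-1}<|\xi_{\alpha j}|\le2^q\},$$

where $q$ runs over $K\lesssim\ln k$ consecutive integers that do not depend on $j$. The contribution of one shell is at most

$$\zeta_q(j)=2^q\langle|\psi_j|\mathbf 1_{B_{qj}}\rangle\le2^{q+1}.$$

The shells with $4^qN(1)\le8$ together contribute at most $\sqrt{8/N(1)}\,\langle|\psi_j|\rangle$. By Jensen's inequality, $\langle|\psi_j|\rangle^2\le3\langle F_1(\psi_j)\rangle$. By (S10), this contribution has squared norm at most $24I_S$.

For each remaining $q$, define $\tau_q\in(0,1)$ by $\tau_qN(\tau_q)=8\cdot4^{-q}$. The numbers $N_q=N(\tau_q)$ are nondecreasing. We claim that $f(B_{qj})\le\tau_q$. If the shell has mass $t>0$, then $\xi_j$ has constant sign on a part of it of mass $t'\ge t/2$. Applying (S10) to this part gives $t'N(t')\le4^{1-q}$. Hence $tN(t)\le2t'N(t')\le8\cdot4^{-q}$, as claimed.

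For any two remaining indices $p$ and $q$, Jensen's inequality on the shell now gives

$$\langle F_{\tau_p}(\psi_j)\mathbf 1_{B_{qj}}\rangle\ge\frac{(2^{-q}\zeta_q)^2}{\tau_q+\tau_p2^{-q}\zeta_q}=\frac{N_p}{8}\,\frac{\zeta_q^2}{N_p/N_q+2^{q-2p}\zeta_q}.$$

Sum over $q$, average over $j$ with weights $v_j$, and use (S10). The result is (S4) with $\beta=8I_S$. The lemma yields $\|z[h]\|^2\lesssim I_S\ln k$. Together with steps (ii) and (iii), this proves $\kappa_2\lesssim\kappa_k\ln k$. Since $\kappa_l\le\kappa_2$, this and part B prove Eq. (4).

***E. The system with random traits. –*** Let $\mathcal P_t$ be the partition of the molecules according to the value of $\theta_t$. We first establish two properties of the traits that hold with probability tending to one.

*(i) Near independence.* For $t\ne t'$, $A\in\mathcal P_{t'}$ and $B\in\mathcal P_t$, the size of $A\cap B$ is binomial with mean at least $2^n$. Chernoff's bound and a union bound show that, with probability tending to one, all such cells satisfy

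$$|2^{t+t'}f(A\cap B)-1|\le1/n,\qquad|2^tf(B)-1|\le1/n.\tag{S11}$$

Consider the Gram matrix of the functions $2^{t/2}(\mathbf 1_B-f(B))$, $B\in\mathcal P_t$, in blocks indexed by $t$. Its diagonal blocks have norm at most $2$. Its off-diagonal blocks have entries of size at most $(4/n)2^{-(t+t')/2}$, and hence norm at most $4/n$. The whole matrix has norm at most $6$. Consequently, every function $h$ satisfies

$$\sum_t2^t\sum_{B\in\mathcal P_t}\langle(\mathbf 1_B-f(B))h\rangle^2\le6\langle h^2\rangle.\tag{S12}$$

*(ii) Few coincidences.* Fix an integer $\delta$ with $|\delta|<n$, and put $\delta_+=\max(\delta,0)$. A *pattern* $W$ is a set of triples $(t,a,b)$, where $a$ is a possible value of trait $t+\delta$ and $b$ is a possible value of trait $t$. We require that each pair $(t,b)$ occur with at most $2^{\delta_+}$ values of $a$.

The *score* of a pair $(\alpha,i)$ is the number of $t$ for which $(t,\theta_{t+\delta}(\alpha),\theta_t(i))\in W$. Call $\alpha$ *exceptional* if its score with some $i\ne\alpha$ is at least $15$. We claim that, with probability tending to one, for every $\delta$ and every pattern $W$,

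$$\text{at most } 10n|W|\text{ meanings are exceptional.}\tag{S13}$$

The empty pattern has no exceptional meanings, so fix $W$ with $|W|=N\ge1$. Label the molecules by binary words of length $5n$, and consider the $10n$ sets $U$ obtained by fixing one bit. Any pair $\alpha\ne i$ has $\alpha\in U$ and $i\notin U$ for one of these sets.

Fix $U$ and condition on the traits of the molecules outside it. For $\alpha\in U$ and $i\notin U$, the events counted by the score are independent. Each has probability at most $2^{\delta_+-t-\delta}\le2^{-n}$. Thus $\alpha$ scores at least $15$ with some $i\notin U$ with probability at most $p=s\,n^{15}2^{-15n}$. These events are independent for different $\alpha\in U$, so at least $N$ of them occur with probability at most $(sp)^N$.

There are at most $(n2^{4n})^N$ patterns of size $N$. Summing over $\delta$, $U$ and $W$ bounds the probability that (S13) fails by

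$$20n^2\sum_{N\ge1}(n^{16}2^{-n})^N\longrightarrow0 .$$

From now on, fix traits that satisfy (S11) and (S13).

*(iii) Decomposing the benefit.* The distance of Eq. (6) is represented by the vectors $x_\alpha$ with coordinates $\pi_t^{-1/2}(\mathbf 1_B(\alpha)-f(B))$, one for each $t$ and each $B\in\mathcal P_t$. Replacing a report by a random symbol of its class does not change the posterior. The benefit of any code is therefore $G=\mathcal N(e-u)^2$, where $\mathcal N$ is the seminorm

$$\mathcal N(b)^2=\sum_t\frac{\pi_t}2\sum_{B\in\mathcal P_t}\frac{|\sum_{i\in B}\langle xb_i\rangle|^2}{u(B)+2^{-t}} .$$

For the one-to-one code, keep only the coordinate $(t,B)$ in each numerator. By (S11),

$$G\ge\frac12\sum_t\sum_{B\in\mathcal P_t}\frac{f(B)^2(1-f(B))^2}{f(B)+2^{-t}}\gtrsim n .$$

Its cost is $5n\ln2$, so $G\gtrsim I$.

Now take any code that uses at most $l$ symbols. Write $e-u=b+g$, where $g$ contains the entries with $e_{\alpha i}>2^nu_i$. Since $2^{-t}/\pi_t\lesssim2^{-n}$, (S12) gives $|\langle xh\rangle|^2\lesssim2^{-n}\langle h^2\rangle$. By Cauchy–Schwarz and (S1),

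$$\mathcal N(b)^2\le\sum_i\frac{|\langle xb_i\rangle|^2}{u_i}\lesssim2^{-n}\sum_i\frac{\langle b_i^2\rangle}{u_i}\lesssim\frac In .$$

The measure $\rho(\alpha,i)=f_\alpha g_{\alpha i}$ has total mass $\mu\lesssim I/n$, again by (S1). Its marginals are bounded by $f$ and $u$.

For $h\ge0$, (S11) and Cauchy–Schwarz give

$$\sum_{A\in\mathcal P_{t'}}\langle(\mathbf 1_A-f(A))h\rangle^2\le2\sum_A\langle\mathbf 1_Ah\rangle^2+4\cdot2^{-t'}\langle h\rangle^2\le6\sum_A\langle\mathbf 1_Ah\rangle^2 .$$

Since $\pi_t/\pi_{t'}=2^{(t'-t)/2}$, we obtain

$$\mathcal N(g)^2\lesssim\Sigma(\rho):=\sum_{t,t'}2^{(t'-t)/2}\sum_{A\in\mathcal P_{t'},\,B\in\mathcal P_t}\frac{\rho(A\times B)^2}{u(B)+2^{-t}} .$$

Write $\rho=\rho_0+\rho_1$, where $\rho_0$ is the restriction to $\alpha=i$. Then $\Sigma(\rho)\le2\Sigma(\rho_0)+2\Sigma(\rho_1)$.

*(iv) The off-diagonal part.* Fix $\delta=t'-t$, and set

$$\sigma(t,A,B)=\frac{2^{\delta_+}\rho_1(A\times B)}{2\,(u(B)+2^{-t})}.$$

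Because $\rho_1(A\times B)\le\min(2\cdot2^{-t'},u(B))$, we have $0\le\sigma\le1$. Also $\sum_A\sigma\le2^{\delta_+}$ for each $(t,B)$, and $\sum_{t,A,B}\sigma\le n2^{2n}\mu$.

A vector with entries in $[0,1]$ and sum at most an integer $M$ is an average of zero-one vectors with at most $M$ ones. Identifying cells with trait values, we conclude that $\sigma$ is the expected indicator of a random pattern $W$, with $\mathbb E|W|\le n2^{2n}\mu$. Each meaning has $\rho_1$-mass at most $1/s$, and each score is at most $n$. By (S13),

$$\sum_{t,A,B}\sigma\,\rho_1(A\times B)=\mathbb E\sum_{\alpha\ne i}\rho(\alpha,i)\,\mathrm{score}(\alpha,i)\le15\mu+\frac{10n^2\,\mathbb E|W|}{s}\lesssim\mu .$$

The terms of $\Sigma(\rho_1)$ with this value of $\delta$ sum to $2\cdot2^{-|\delta|/2}$ times the left side. Summing over $\delta$ gives $\Sigma(\rho_1)\lesssim\mu$.

*(v) The diagonal part.* Put $\chi_\alpha=g_{\alpha\alpha}\in[0,1]$. It vanishes when the symbol $\alpha$ is unused, so $\mu_0=\langle\chi\rangle\le\min(l/s,\mu)$. Dropping $u(B)$ from the denominators gives

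$$\Sigma(\rho_0)\le\sum_{t,t'}2^{(t+t')/2}\sum_{A,B}\langle\chi\mathbf 1_{A\cap B}\rangle^2 .$$

By (S11), a pair $t\ne t'$ contributes at most $2\cdot2^{-(t+t')/2}\mu_0$, and these contributions sum to $\lesssim\mu_0$. For $t=t'$, write $\mathbf 1_B=(\mathbf 1_B-f(B))+f(B)$. By (S11) and (S12), these terms sum to at most $12\mu_0+4n\mu_0^2$.

Collecting the estimates, we find

$$G\lesssim \frac In+n\mu_0^2,\qquad \mu_0\lesssim\min\Big(\frac ls,\frac In\Big),$$

which proves Eq. (7). In particular, $\kappa_s\asymp1$ and $\kappa_l\gtrsim\min(s/l,\ln s)$. Equation (4) supplies the reverse inequality in Eq. (8).

To obtain Eq. (5) for large $k$, choose $s=2^{5n}$ with $s\le k<32s$. Then $\kappa_k=\kappa_s$, and Eq. (8) covers all $l\le s$. When $l>s$, or when $k$ is bounded, Eq. (5) follows from $\kappa_l\ge\kappa_k$ after enlarging $C$.

***F. Accurate readers. –*** Let $\beta_j=\min_ir_{ij}\le\varepsilon$, where the minimum is over all symbols. For a given code, put

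$$h_{\alpha j}=\sum_ie_{\alpha i}(r_{ij}-\beta_j)\in[0,1],\qquad w_j=\langle h_j\rangle=v_j-\beta_j .$$

Then $G=\sum_jG_j$, with $G_j=|\langle xh_j\rangle|^2/v_j$. Only the readings with $w_j>0$ contribute. By Jensen's inequality,

$$\sum_jw_j\langle\Phi(h_j/w_j)\rangle\le\sum_{i,j}u_i(r_{ij}-\beta_j)\langle\Phi(e_i/u_i)\rangle\le I.\tag{S14}$$

Fix such a $j$ and put $t=\min(1,\sqrt\varepsilon/w_j)$. Consider the two-symbol code that writes $j$ with probability $th_{\alpha j}$, and otherwise writes a symbol that attains $\beta_j$. It produces the reading $j$ with probability $\beta_j+\sigma th_{\alpha j}$, where $\sigma=r_{jj}-\beta_j\ge1-2\varepsilon$. Since $\beta_j/t\le\beta_j+\sqrt\varepsilon\,w_j$, this reading alone gives a benefit

$$\frac{\sigma^2t^2|\langle xh_j\rangle|^2}{\beta_j+\sigma tw_j}\ge\frac{(1-2\varepsilon)^2}{1+\sqrt\varepsilon}\,tG_j .$$

The cost of this code is $\langle\mathrm{kl}(th_j\|w)\rangle$, where $w=tw_j\le\sqrt\varepsilon\le\frac12$. For $0\le y\le1$, (S1) with $M=1/w$ gives

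$$\mathrm{kl}(y\|w)=w\,\Phi\Big(\frac yw\Big)+(1-w)\,\Phi\Big(\frac{1-y}{1-w}\Big)\le\Big(1+\frac{C}{\ln(1/\varepsilon)}\Big)\,w\,\Phi\Big(\frac yw\Big).$$

The benefit of a two-symbol code is at most its cost divided by $\kappa_2$. Canceling $t$, summing over $j$ and using (S14), we obtain

$$\kappa_2G\le\frac{1+\sqrt\varepsilon}{(1-2\varepsilon)^2}\Big(1+\frac C{\ln(1/\varepsilon)}\Big)I .$$

For $\varepsilon\le\frac14$ this gives Eq. (9), after enlarging $C$.

---

[1] F. H. C. Crick, J. Mol. Biol. **38**, 367 (1968).

[2] T. Tlusty, Phys. Rev. Lett. **100**, 048101 (2008).

[3] T. Tlusty, J. Theor. Biol. **249**, 331 (2007).

[4] I. J. Schoenberg, Trans. Amer. Math. Soc. **44**, 522 (1938).

[5] T. Graepel, M. Burger and K. Obermayer, Phys. Rev. E **56**, 3876 (1997).

[6] K. Rose, IEEE Trans. Inf. Theory **40**, 1939 (1994).

[7] J. Zou, T. Shan, L. Fan, J. Gao and J. Wang, "The first phase transition in rate-distortion theory with Bregman losses: support bifurcation near zero rate," arXiv:2612.40972.

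[8] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.

[9] T. Wu, I. Fischer, I. L. Chuang and M. Tegmark, "Learnability for the information bottleneck," arXiv:1907.07331.

[10] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," arXiv:2010.01987.
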